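# Classifying the Spatial Effect Maps of Conditional Image Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional image generator can be summarized by many different spatial effect maps, and these maps can disagree even in sign. We determine all rules for producing such a map that commute with linear image processing, obey the chain rule under affine recoding of the covariates, and respect the sign and scale of a monotone response. Every such rule averages the gradient of the generator's conditional mean at a random point $\bar x+\sigma\Sigma_X^{1/2}G+\sum_i a_i(X_i-\bar x)$. Here the $X_i$ are independent draws from the covariate design, which has mean $\bar x$ and covariance $\Sigma_X$, and $G$ is standard Gaussian. The law of $(\sigma,a)$ is unique and is the same for all designs and dimensions. No continuity or measurability is assumed. The family contains effect distillation and the gradient averages underlying Integrated Gradients, expected gradients, and SmoothGrad. It excludes least-squares mean distillation. For every member, we find the minimax risk of estimation from $M$ adaptively generated images, with the exact leading constant. This risk is bounded over designs if and only if $\mathbb E\sigma^{-1}<\infty$. Thus, within the family, uniform estimation from samples requires Gaussian smoothing.

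## 1 Introduction

Imaging studies often report the association between a covariate and an image response as a map with one coefficient per location. When the image distribution is represented by a conditional generator, no such coefficients are present in the model, and a rule for extracting them must be chosen. Lee and Park (2026) formalize this choice as a *teacher-to-map functional*, which takes a generator (the teacher) and a covariate design $\nu$ and returns a map. For a teacher with conditional mean $\mu$, their mean and effect distillation objectives have the targets

$$
\mathcal T_{\rm mean}=\operatorname{Cov}_\nu\{\mu(X),X\}\,\Sigma_X^{-1},\qquad \mathcal T_{\rm eff}=\mathbb E_\nu\nabla\mu(X). \tag{1}
$$

They also study score distillation and compare their estimators with Integrated Gradients (Sundararajan et al., 2017) and SmoothGrad (Smilkov et al., 2017).

The two targets in (1) agree for Gaussian designs, but in general each new discrepancy or access mode gives a new summary of the same teacher. This raises a prior question: which teacher-to-map functionals behave as effects should? Axiomatic results for feature attribution concern one input and a baseline or path (Lundstrom and Razaviyayn, 2023; Zhang et al., 2026), or represent a method by an unrestricted family of measures (Taimeskhanov and Garreau, 2025). They do not determine how a map can depend on a covariate population. Appendix A discusses this literature and the sources of our proof techniques.

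To answer the question, we impose three elementary requirements and call a functional that meets them *coherent*.

First, we classify the coherent functionals. They correspond bijectively to the laws of a Gaussian scale $\sigma$ and a square-summable weight sequence $a$, subject to a moment condition. These are the parameters of Kallenberg's (1973) processes with exchangeable increments. Dependence on the teacher mean alone, the average-gradient form, and continuity in the design all follow from the requirements.

Second, we characterize effect distillation. It is the only coherent functional for which pooling two populations cannot reverse a sign that they share. We also identify the coherent functionals that stay within the convex hull of the design, and those that agree with mean distillation at Gaussian designs.

Third, we determine the cost of estimating each coherent functional from generated images. The upper and lower bounds have the same leading constant, and the lower bound allows adaptive queries. With $p$ covariates and $M\ge p^2$ images, the worst-case risk over designs has order $p(\mathbb E\sigma^{-1})^2/M$.

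Sections 2 and 3 fix the notation and state the requirements. Section 4 gives the classification, and Section 5 treats estimation. All proofs are in Appendix C.

## 2 Notation

Let $|\cdot|$ denote the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, and $e_j$ the $j$th basis vector. Write $g_\#\nu$ for the image of a measure $\nu$ under a map $g$. A *design* is a Borel probability measure on $\mathbb R^p$ with finite moments of all orders. Its mean and covariance are $\bar x$ and $\Sigma_X$, and it is *nonsingular* if $\Sigma_X$ is invertible.

Let $\mathcal C_p$ denote the smooth real functions on $\mathbb R^p$ whose derivatives of every order, including order zero, have at most polynomial growth. For $f\in\mathcal C_p^q$, let $\nabla f$ be the $q\times p$ Jacobian, and put $\partial_uf=(\nabla f)u$. We fix a smooth, compactly supported $\chi:\mathbb R^p\to[0,1]$ that equals one near the origin, and put $\chi_R(x)=\chi(x/R)$.

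## 3 Problem setup

A *teacher* with $p$ covariates and $q$ pixels is a Markov kernel $P$ from $\mathbb R^p$ to $\mathbb R^q$ such that each $P(\cdot\mid x)$ has finite moments of all orders and the conditional mean $\mu_P$ belongs to $\mathcal C_p^q$. We identify $f\in\mathcal C_p^q$ with the deterministic teacher that returns $f(x)$. If $P$ generates $Y$, then $LP$ denotes the teacher that generates $LY$. For an affine map $g$, let $P\circ g$ denote the teacher $x\mapsto P(\cdot\mid g(x))$.

### 3.1 Coherent functionals

**Definition 1.** *A teacher-to-map functional $\mathcal T$ assigns a $q\times p$ matrix $\mathcal T(\nu,P)$ to every design $\nu$ on $\mathbb R^p$ and every teacher $P$ with $p$ covariates and $q$ pixels, for all $p,q\ge1$. Column $j$ is the effect map of covariate $j$. The functional is coherent if it satisfies Assumptions 1–3 for all designs and teachers.*

**Assumption 1.** *For every linear $L:\mathbb R^q\to\mathbb R^{q'}$, it holds that $\mathcal T(\nu,LP)=L\,\mathcal T(\nu,P)$.*

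**Assumption 2.** *For every affine $g:\mathbb R^p\to\mathbb R^{p'}$, $g(x)=Ax+b$, it holds that $\mathcal T(\nu,P\circ g)=\mathcal T(g_\#\nu,P)A$.*

**Assumption 3.** *If $f\in\mathcal C_p$ is nondecreasing in $x_1$, then $\mathcal T(\nu,f)e_1\ge0$. If $p=1$ and $f(x)=x$, then $\mathcal T(\nu,f)=1$.*

Under Assumption 1, cropping, downsampling, or averaging over a region may be done before or after distillation. Under Assumption 2, a teacher that reads the covariates through derived variables $Ax+b$ may be analyzed in either set of variables. In particular, a covariate that the teacher ignores has a zero map and does not alter the other maps. Assumption 3 fixes the sign and the unit of an effect.

**Remark 1.** *None of the assumptions is redundant. The rule $\mathbb E_\nu\{(1+|\mu_P|^2)\nabla\mu_P\}/\mathbb E_\nu(1+|\mu_P|^2)$ fails only Assumption 1. The rule $\nabla\mu_P(0)$ fails only Assumption 2. The rule $2\mathbb E_\nu\nabla\mu_P-\nabla\mu_P(\bar x)$ fails only Assumption 3.*

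### 3.2 Projection and sign reversal

Least-squares slopes need not be averages of the corresponding partial derivatives (White, 1980). For example, let $\nu$ be uniform on $(-1,1)$, $(0,0)$, and $(1,1)$, and let $f(x)=x_2-2x_1^2$. Then $\partial f/\partial x_2=1$ everywhere. However, $f=-x_2$ on the support of $\nu$, so $\mathcal T_{\rm mean}(\nu,f)=(0,-1)$. Hence no coherent functional agrees with mean distillation at all nonsingular designs.

## 4 Classification of coherent effect maps

### 4.1 Reduction to average gradients

A functional may in principle use the whole conditional image distribution. The next proposition shows that Assumption 1 prevents this.

**Proposition 1.** *Under Assumption 1, it holds that $\mathcal T(\nu,P)=\mathcal T(\nu,\mu_P)$. Moreover, $f\mapsto\mathcal T(\nu,f)$ is linear on $\mathcal C_p$, and row $s$ of $\mathcal T(\nu,P)$ is its value at the $s$th coordinate of $\mu_P$.*

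Thus, a score-based or kernel-based rule that distinguishes two teachers with the same mean cannot commute with linear image processing. The other two assumptions force the linear functional to be an average gradient.

**Proposition 2.** *Suppose that $\mathcal T$ is coherent. For every design $\nu$, there is a unique design $\nu^\sharp$ such that $\mathcal T(\nu,P)=\int\nabla\mu_P\,\mathrm d\nu^\sharp$ for all teachers $P$. For every affine map $g$, it holds that*

$$
(g_\#\nu)^\sharp=g_\#(\nu^\sharp). \tag{2}
$$

### 4.2 Representation theorem

Let $\Theta$ be the set of pairs $(\sigma,a)\in[0,\infty)\times\ell^2$ with $|a_1|\ge|a_2|\ge\cdots$, where positive terms come first among terms of equal absolute value. Put $\rho=(\sigma^2+\sum_ia_i^2)^{1/2}$. Let $\mathcal M$ be the set of Borel probability measures on $\Theta$ under which $\rho$ has finite moments of all orders.

For $\Lambda\in\mathcal M$ and a design $\nu$, draw $(\sigma,a)\sim\Lambda$, $G\sim N(0,I_p)$, and $X_1,X_2,\ldots\sim\nu$, all independently. Define

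$$
X^\Lambda=\bar x+\sigma\Sigma_X^{1/2}G+\sum_{i=1}^\infty a_i(X_i-\bar x),\qquad
\mathcal T_\Lambda(\nu,P)=\mathbb E\,\nabla\mu_P(X^\Lambda). \tag{3}
$$

Given $(\sigma,a)$, the series converges almost surely and in mean square. Let $\nu^\Lambda$ denote the law of $X^\Lambda$.

**Theorem 1.** *A teacher-to-map functional is coherent if and only if it equals $\mathcal T_\Lambda$ for some $\Lambda\in\mathcal M$. The measure $\Lambda$ is unique.*

Table 1 places familiar methods in this family. Its last two rows are singled out by the results of Section 5.

Table 1: Coherent functionals. Here $U$ is uniform on $[0,1]$. Attribution methods are averaged over $\nu$, and path methods are taken without their input-minus-baseline factor.

| Functional | $\sigma$ | Nonzero weights |
|---|---|---|
| Effect distillation | $0$ | $1$ |
| Gradient at the design mean | $0$ | none |
| Integrated Gradients with baseline $\bar x$ | $0$ | $U$ |
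| Expected gradients (Erion et al., 2021) | $0$ | $U$ and $1-U$ |
| SmoothGrad with noise covariance $t^2\Sigma_X$ | $t$ | $1$ |
| Mean distillation under $N(\bar x,\Sigma_X)$ | $1$ | none |
| Gradient at an infinite convex combination | $0$ | $6/(\pi i)^2$, $i\ge1$ |

Because $\mathbb EX^\Lambda=\bar x$, all coherent functionals return $\nabla\mu_P(\bar x)$ when $\mu_P$ is quadratic. Hence the design dependence that Lee and Park (2026, Proposition 1) compute for a quadratic teacher is shared by every coherent functional.

### 4.3 Characterization of effect distillation

The following corollary shows that one mild requirement, or the behavior at one design, selects effect distillation from the whole family.

**Corollary 1.** *For $\mathcal T=\mathcal T_\Lambda$, the following statements are equivalent.*

*(a) $\mathcal T=\mathcal T_{\rm eff}$.*

*(b) If $f\in\mathcal C_1$, $\mathcal T(\nu_0,f)\ge0$, and $\mathcal T(\nu_1,f)\ge0$, then $\mathcal T(\nu,f)\ge0$ for every mixture $\nu$ of $\nu_0$ and $\nu_1$.*

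*(c) For the Bernoulli design $\nu$ with mean $1/3$, the law $\nu^\Lambda$ is concentrated on $\{0,1\}$.*

Call $\mathcal T_\Lambda$ *nonextrapolating* if, for every $\nu$, the law $\nu^\Lambda$ is concentrated on the closed convex hull of the support of $\nu$.

**Corollary 2.** *(i) $\mathcal T_\Lambda$ is nonextrapolating if and only if, almost surely, $\sigma=0$, all $a_i\ge0$, and $\sum_ia_i\le1$.*

*(ii) $\mathcal T_\Lambda=\mathcal T_{\rm mean}$ at every nonsingular Gaussian design if and only if $\rho=1$ almost surely.*

Part (ii) describes all coherent functionals that satisfy the Gaussian identity of Lee and Park (2026, Proposition 3).

## 5 Estimation from generated images

### 5.1 Sample-only access

Fix $p$ and $q$, and let $\mathcal B$ be the class of teachers whose pixel values lie in $[-1,1]$. An estimator chooses $x_1,\ldots,x_M\in\mathbb R^p$ sequentially and receives a fresh draw $Y_m\sim P(\cdot\mid x_m)$ after each choice. It may use earlier answers and independent randomness, and it may repeat a covariate value. Thus, $M$ counts all generated images. For a nonsingular design, define

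$$
R_M(\Lambda,\nu)=\inf_{\widehat\beta}\sup_{P\in\mathcal B}\frac1q\,\mathbb E\Big\|\{\widehat\beta-\mathcal T_\Lambda(\nu,P)\}\Sigma_X^{1/2}\Big\|_F^2 .
$$

This is the minimax squared error per pixel for standardized covariates. Let $\mathcal F$ be the set of smooth, compactly supported $F:\mathbb R^p\to\mathbb R^p$ with $|F|\le1$, and put

$$
v(\Lambda,\nu)=\sup_{F\in\mathcal F}\mathbb E\,(\operatorname{div}F)\{\Sigma_X^{-1/2}(X^\Lambda-\bar x)\}\in[0,\infty].
$$

If $\Sigma_X^{-1/2}(X^\Lambda-\bar x)$ has a smooth density $h$, then $v(\Lambda,\nu)=\int|\nabla h|$. Let $c_p=\mathbb E|G|$, so that $2p/\pi\le c_p^2\le p$. We use the convention $1/0=\infty$.

### 5.2 Finite-query minimax risk

**Theorem 2.** *For every $\Lambda\in\mathcal M$, every nonsingular design $\nu$ on $\mathbb R^p$, and every $M\ge1$, it holds that*

$$
\frac{v(\Lambda,\nu)^2}{(\sqrt M+\pi p)^2}\le R_M(\Lambda,\nu)\le\frac{v(\Lambda,\nu)^2}{M}. \tag{4}
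$$

*Moreover, with the supremum taken over nonsingular designs on $\mathbb R^p$,*

$$
\sup_\nu v(\Lambda,\nu)=c_p\,\mathbb E_\Lambda\sigma^{-1}. \tag{5}
$$

The lower bound of Lee and Park (2026, Theorem 2) concerns intercepts and slopes together, in a Gaussian regression model with fixed queries. The bounds in (4) concern the effect maps alone, allow adaptive queries, and give $MR_M\to v^2$. The supremum in (5) is approached by independent rare binary attributes.

**Corollary 3.** *The risk $R_M(\Lambda,\nu)$ is bounded over nonsingular designs on $\mathbb R^p$ if and only if $\mathbb E_\Lambda\sigma^{-1}<\infty$. No nonextrapolating functional has this property. Among coherent functionals that agree with mean distillation at nonsingular Gaussian designs, the constant in (5) is minimized only by $\sigma=1$, $a=0$.*

The minimizer has a direct description: replace the design by the Gaussian law with the same mean and covariance, and then apply mean distillation. If uniformity over designs is not required, extrapolation can be avoided, but infinitely many weights are then needed.

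**Proposition 3.** *(i) Suppose that, with positive probability under $\Lambda$, $\sigma=0$ and only finitely many $a_i$ are nonzero. Then $R_M(\Lambda,\nu)=\infty$ for every $M$ and every nonsingular design with an atom at its mean.*

*(ii) If $\sigma=0$ and $a_i=6/(\pi i)^2$, then $\mathcal T_\Lambda$ is nonextrapolating and $v(\Lambda,\nu)<\infty$ for every nonsingular design.*

Part (i) applies to the first four rows of Table 1. The functional in part (ii) stays in the convex hull of the design and has minimax risk of order $1/M$ at each nonsingular design, including empirical designs.

## A Additional related work

**Axiomatic attribution.** Friedman (2004) represents additive cost-sharing methods as mixtures of path methods. Lundstrom and Razaviyayn (2023) characterize Integrated Gradients, and Zhang et al. (2026) characterize attribution along a fixed path. Taimeskhanov and Garreau (2025) use the Riesz theorem to represent a continuous linear attribution method by one signed measure for each feature and input. Proposition 2 starts from the same Riesz argument. Theorem 1 then determines the representing measures of all designs, in all dimensions, from one law $\Lambda$.

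**Exchangeability and covariant operations.** The form of (3) is due to Kallenberg (1973), who represents a process with exchangeable increments by a drift, a Brownian bridge, and compensated jumps. The parameters in Corollary 2(i) are those of Kingman's (1978) paintbox. For finitely supported designs with rational probabilities, (2) leads to Kallenberg's setting, and our limit argument follows the classical one. Our contribution is the reduction from teacher-to-map functionals, the passage to all designs without regularity assumptions, and the statistical consequences. Identifying an operation from its value at coordinate vectors parallels the classification of projection-covariant operations on convex bodies by Gardner et al. (2013). Lemma 1 uses the two-point decomposition from Skorokhod embedding, and its role follows Kwapień's (1984) argument for invariant linear functionals.

**Average derivatives.** Estimating an average gradient through integration by parts goes back to Stoker (1986). Newey and Stoker (1993) give efficiency bounds for sampled covariates. The lower bound in (4) uses the multivariate van Trees argument of Gill and Levit (1995).

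## B Limitations

The classification concerns finite pixel grids, smooth teacher means, and designs with all moments. Assumption 2 treats covariates as points of an affine space, so it does not apply to a teacher defined only on category labels. A positive $\sigma$ requires queries outside the support of a bounded design, where a trained teacher may be inaccurate. Theorem 2 assumes fresh randomness at each query and no common bound on the derivatives of the teacher mean. Gradient access or quantitative smoothness would change the risk. Coherence does not give a map a causal meaning.

## C Proofs

### C.1 Auxiliary lemmas

All random variables in this subsection are real and have finite moments of all orders.

**Lemma 1.** *If $\mathbb EZ=0$, there is a pair $(A,B)$ such that $A$ and $B$ have the same symmetric law and $A-B$ has the law of $Z$. The law of $(A,B)$ depends measurably on that of $Z$. If $Z$ is not almost surely zero, then $\mathbb E|A|^k\le2\,\mathbb E|Z|^{k+1}/\mathbb E|Z|$ for every $k\ge1$.*

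*Proof.* If $Z=0$, take $A=B=0$. Otherwise, put $c=\mathbb EZ_+=\mathbb EZ_-=\mathbb E|Z|/2$. The measure

$$
c^{-1}(\alpha+\gamma)\,\mathbb P(-Z\in\mathrm d\alpha)\,\mathbb P(Z\in\mathrm d\gamma)
$$

on $(0,\infty)^2$ has mass $\mathbb P(Z\ne0)$. Place the remaining mass at $(0,0)$, draw $(\alpha,\gamma)$ from the resulting law, and put $l=\alpha+\gamma$. If $l=0$, set $A=B=0$. Otherwise, let $A$ be uniform on $[-l/2,l/2)$, and let $B$ be $A+\alpha$ reduced modulo $l$ to the same interval.

Given $(\alpha,\gamma)$, the variable $B$ is also uniform. The difference $A-B$ equals $-\alpha$ with probability $\gamma/l$ and $\gamma$ with probability $\alpha/l$. Integrating over $(\alpha,\gamma)$ shows that $A-B$ has the law of $Z$. Finally, $|A|\le l/2$ and $l^{k+1}\le2^k(\alpha^{k+1}+\gamma^{k+1})$ give $\mathbb E|A|^k\le c^{-1}\mathbb E|Z|^{k+1}$. Measurability follows from the explicit construction. □

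**Lemma 2.** *Let $N(Z)\in[0,\infty)$ depend only on the law of $Z$. Suppose that $N(cZ)=|c|N(Z)$ for $c\in\mathbb R$ and that $N(Z+Z')\le N(Z)+N(Z')$ for every joint law of $(Z,Z')$. If $\mathbb E|Z_n|^k\to0$ for every $k\ge1$, then $N(Z_n)\to0$.*

*Proof.* Call a family of variables bounded if it is bounded in every $L^k$.

We first show that $N$ is bounded on any bounded family of symmetric variables. If it is not, choose independent $A_n$ with laws from the family and $N(A_n)\ge4^n$. The series $S=\sum_n2^{-n}A_n$ converges in every $L^k$. Changing the sign of its $n$th term gives $S_n=S-2^{1-n}A_n$, which has the law of $S$. Hence

$$
2^{n+1}\le2^{1-n}N(A_n)=N(S-S_n)\le2N(S)
$$

for every $n$, contradicting $N(S)<\infty$.

Next, let $Z$ range over any bounded family, and let $\epsilon$ be an independent uniform sign. The variable $Z^\circ=Z-\mathbb EZ+\epsilon$ is centered, and Jensen's inequality gives $\mathbb E|Z^\circ|\ge1$. Lemma 1 applied to $Z^\circ$ therefore produces a bounded family of symmetric variables $A$, and

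$$
N(Z)\le|\mathbb EZ|\,N(1)+N(\epsilon)+2N(A).
$$

Thus, $N$ is bounded on every bounded family.

Finally, choose integers $k_n\to\infty$ so slowly that $\|Z_n\|_{L^{k_n}}\le1/k_n$ for all large $n$. The family $(k_nZ_n)$ is bounded. Hence $k_nN(Z_n)$ is bounded, and $N(Z_n)\to0$. □

### C.2 Proof of Proposition 1

Taking $L$ to be a coordinate projection shows that row $s$ of $\mathcal T(\nu,P)$ is the map of the one-pixel teacher that generates $Y_s$. For a one-pixel teacher that generates $Y$, abbreviate its map by $\mathcal T(Y)$. Taking $L(y,y')=cy+c'y'$ gives

$$
\mathcal T(cY+c'Y')=c\,\mathcal T(Y)+c'\,\mathcal T(Y') \tag{6}
$$

for every two-pixel teacher that generates $(Y,Y')$. In particular, $\mathcal T(\nu,\cdot)$ is linear on $\mathcal C_p$.

Write a one-pixel output as $Y=\mu_P(x)+Z$, and apply Lemma 1 to the law of $Z$ at each $x$. The resulting kernel for $(A,B)$ has conditional mean zero and finite conditional moments, so it is a teacher. Its two coordinates define the same one-pixel teacher. By (6), $\mathcal T(Z)=\mathcal T(A)-\mathcal T(B)=0$. Applying (6) to $(\mu_P(x),Z)$ gives $\mathcal T(Y)=\mathcal T(\mu_P)$. □

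### C.3 Proof of Proposition 2

An affine function $f(x)=\xi^\top x+b$ is the identity teacher composed with an affine map. Hence Assumptions 2 and 3 give $\mathcal T(\nu,f)=\xi^\top$.

Fix $u\ne0$, and choose an invertible $A$ with $Au=e_1$. If $\partial_uf\ge0$, then $f\circ A^{-1}$ is nondecreasing in its first argument, and

$$
\mathcal T(\nu,f)u=\mathcal T(A_\#\nu,f\circ A^{-1})e_1\ge0.
$$

Applying this to $\pm f$ shows that $\mathcal T(\nu,f)u=0$ when $\partial_uf=0$. Every $\varphi\in\mathcal C_p$ equals $\partial_uf$ for the function $f(x)=\int_0^{u^\top x/|u|^2}\varphi(x-tu)\,\mathrm dt$, which belongs to $\mathcal C_p$. Therefore, $I_u(\partial_uf)=\mathcal T(\nu,f)u$ defines a positive linear functional on $\mathcal C_p$, and $I_u(1)=1$.

By the Riesz theorem, $I_u$ agrees on compactly supported smooth functions with a Radon measure $h_u$. For $\varphi\ge0$, we have $\int\chi_R\varphi\,\mathrm dh_u\le I_u(\varphi)$. Fatou's lemma then shows that $h_u$ has finite moments of all orders. For any $\varphi\in\mathcal C_p$, there are $k$ and $\varepsilon_R\to0$ such that $|(1-\chi_R)\varphi|\le\varepsilon_R(1+|x|^2)^k$. Positivity gives $I_u(\chi_R\varphi)\to I_u(\varphi)$. Hence $I_u(\varphi)=\int\varphi\,\mathrm dh_u$, and $h_u$ is a design.

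Extend $\mathcal T(\nu,\cdot)$ complex-linearly, put $E_\xi(x)=\exp(\mathrm i\xi^\top x)$, and let $\widehat h_u$ be the characteristic function of $h_u$. Then

$$
\mathcal T(\nu,E_\xi)u=\mathrm i(\xi^\top u)\,\widehat h_u(\xi). \tag{7}
$$

The left side is linear in $u$ and vanishes for $u\perp\xi$, so it is a multiple of $\xi^\top u$. It follows that $\widehat h_u(\xi)=\widehat h_{u'}(\xi)$ whenever $\xi^\top u$ and $\xi^\top u'$ are nonzero. Such $\xi$ are dense, and hence all $h_u$ equal one design $\nu^\sharp$. Equation (7) gives its uniqueness, and Proposition 1 extends the representation to all teachers.

For $g(x)=Ax+b$, Assumption 2 applied to $E_\xi$ gives

$$
\Big(\int E_\xi\,\mathrm d\{g_\#(\nu^\sharp)\}\Big)\xi^\top A=\Big(\int E_\xi\,\mathrm d(g_\#\nu)^\sharp\Big)\xi^\top A.
$$

If $A\ne0$, the two characteristic functions agree on a dense set, which proves (2). In particular, $\delta_b^\sharp$ is invariant under $y\mapsto(y+b)/2$, and iteration gives $\delta_b^\sharp=\delta_b$. This proves (2) for $A=0$. □

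### C.4 Proof of Theorem 1

**Sufficiency.** For $k\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give $\mathbb E(|X^\Lambda-\bar x|^k\mid\sigma,a)\le C_{k,\nu}\rho^k$. Hence $\nu^\Lambda$ is a design and $\mathcal T_\Lambda$ is well defined. Assumptions 1 and 3 are immediate. By (3), $g_\#(\nu^\Lambda)=(g_\#\nu)^\Lambda$ for affine $g$, and the chain rule gives Assumption 2.

For the converse, let $\mathcal T$ be coherent.

**Continuity in the design.** For a real variable $Z$ whose law $\nu$ is a design, put $N(Z)=\int|z|\,\nu^\sharp(\mathrm dz)$. Equation (2) gives $N(cZ)=|c|N(Z)$. Let $\gamma$ be the joint law of $(Z,Z')$, and let $(V,V')\sim\gamma^\sharp$. By (2), the laws of $V$, $V'$, and $V\pm V'$ are the $\sharp$-transforms of the laws of $Z$, $Z'$, and $Z\pm Z'$. Therefore,

$$
N(Z+Z')=\mathbb E|V+V'|\le N(Z)+N(Z'),\qquad \mathbb E|V-V'|=N(Z-Z'). \tag{8}
$$

Suppose that designs $\nu_n$ on $\mathbb R$ converge weakly to $\nu$ and that each absolute moment is bounded in $n$. Couple $Z_n\sim\nu_n$ and $Z\sim\nu$ so that $Z_n\to Z$ almost surely. By uniform integrability, $Z_n-Z\to0$ in every $L^k$. Lemma 2 and the coupling in (8) show that $\nu_n^\sharp\to\nu^\sharp$ weakly.

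**Universal weights.** Let $\omega_n$ be the uniform law on $e_1,\ldots,e_n\in\mathbb R^n$, and let $W_n=(W_{n1},\ldots,W_{nn})\sim\omega_n^\sharp$. Applying (2) to the coordinate sum gives $\sum_iW_{ni}=1$ almost surely. Applying it to the linear map $e_i\mapsto x_i$ shows that $(n^{-1}\sum_i\delta_{x_i})^\sharp$ is the law of $\sum_iW_{ni}x_i$.

Let $\nu$ be a design on $\mathbb R$, and draw $X_1,X_2,\ldots\sim\nu$ independently of each other and of $W_n$. Almost surely, their empirical laws converge weakly to $\nu$ with all absolute moments. The preceding continuity statement and dominated convergence of characteristic functions give

$$
\bar x+\sum_{i=1}^nW_{ni}(X_i-\bar x)\ \Longrightarrow\ \nu^\sharp. \tag{9}
$$

For $\nu=N(0,1)$, the left side has the law of $|W_n|G$. Hence $(|W_n|)$ is tight.

Sort $W_n$ by decreasing absolute value and append zeros, obtaining $W_n^*$. This leaves the law in (9) unchanged. Along a subsequence that does not depend on $\nu$, the pair $(|W_n|,W_n^*)$ converges in law in $\mathbb R\times\mathbb R^{\mathbb N}$ to a pair $(\rho,a)$. By Skorokhod's representation theorem, we may take the convergence to be almost sure. Fatou's lemma gives $\sum_ia_i^2\le\rho^2$. Put $\sigma=(\rho^2-\sum_ia_i^2)^{1/2}$, and let $\Lambda$ be the law of $(\sigma,a)$ after reordering ties.

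**Identification of the limit.** Let $\phi$ and $\tau^2$ be the characteristic function and variance of $X_1-\bar x$. Put $\psi(t)=\phi(t)\exp(\tau^2t^2/2)$. On bounded intervals, $|\psi(t)-1|\le C|t|^3$. Because $|W_{ni}^*|\le|W_n|\,i^{-1/2}$ and $\sum_ii^{-3/2}<\infty$, dominated convergence for products gives, almost surely,

$$
\prod_i\phi(tW_{ni}^*)=e^{-\tau^2t^2|W_n|^2/2}\prod_i\psi(tW_{ni}^*)\ \longrightarrow\ e^{-\tau^2t^2\rho^2/2}\prod_i\psi(ta_i)=e^{-\tau^2t^2\sigma^2/2}\prod_i\phi(ta_i).
$$

The left side is bounded by one in modulus. Taking expectations and using (9) gives $\nu^\sharp=\nu^\Lambda$ for every design on $\mathbb R$. For $\nu=N(0,1)$, this is the law of $\rho G$. It has all moments by Proposition 2, so $\Lambda\in\mathcal M$. For a design on $\mathbb R^p$, both $\nu^\sharp$ and $\nu^\Lambda$ commute with linear maps to $\mathbb R$. The Cramér–Wold theorem gives $\nu^\sharp=\nu^\Lambda$, and hence $\mathcal T=\mathcal T_\Lambda$.

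**Uniqueness.** Suppose that $\mathcal T=\mathcal T_\Lambda$ for an arbitrary $\Lambda\in\mathcal M$. By Proposition 2, $\mathcal T$ determines $\omega_n^\Lambda$, which is the law of

$$
W_n=n^{-1}\mathbf 1+\sigma n^{-1/2}(G-\bar G\mathbf 1)+\sum_ia_i(e_{J_i}-n^{-1}\mathbf 1).
$$

Here $\mathbf 1$ is the vector of ones, $G\sim N(0,I_n)$ has coordinate average $\bar G$, and the $J_i$ are independent and uniform on $\{1,\ldots,n\}$. Condition on $(\sigma,a)$, and put $W_n^{(m)}=\sigma n^{-1/2}G+\sum_{i\le m}a_ie_{J_i}$. Then

$$
\mathbb E|W_n-W_n^{(m)}|^2\le\frac{(1-\sum_{i\le m}a_i)^2+\sigma^2}{n}+\sum_{i>m}a_i^2. \tag{10}
$$

Let $s_k(w)=\sum_jw_j^k$. As $n\to\infty$, the indices $J_1,\ldots,J_m$ are distinct with probability tending to one. Also, $|G|^2/n\to1$ and $\max_j|G_j|/\sqrt n\to0$ in probability. Hence $s_2(W_n^{(m)})\to\sigma^2+\sum_{i\le m}a_i^2$ and $s_k(W_n^{(m)})\to\sum_{i\le m}a_i^k$ for $k\ge3$, in probability. For $k\ge2$,

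$$
|s_k(w)-s_k(w')|\le k\max(|w|,|w'|)^{k-1}|w-w'|.
$$

Using (10) and letting $m\to\infty$, we obtain $s_2(W_n)\to\rho^2$ and $s_k(W_n)\to s_k(a)$ for $k\ge3$, in probability. Thus, $\mathcal T$ determines the joint law of $(\rho^2,s_3(a),s_4(a),\ldots)$.

Near $z=0$, we have $\sum_{k\ge3}s_k(a)z^{k-3}=\sum_ia_i^3/(1-a_iz)$. The right side is meromorphic on $\mathbb C$. A nonzero value $b$ that occurs $r$ times in $a$ gives a pole at $1/b$ with residue $-rb^2$, and there are no other poles. Hence the Borel map $(\sigma,a)\mapsto(\rho^2,s_3(a),s_4(a),\ldots)$ is injective on $\Theta$. An injective Borel map between standard Borel spaces has a Borel inverse on its image. Therefore, $\mathcal T$ determines $\Lambda$. □

### C.5 Proof of Corollary 1

Effect distillation is affine in $\nu$, so (a) implies (b).

Assume (b), and choose $f$ with $f'(x)=-x^2(1-x)^2$. Then $\mathcal T(\delta_0,f)=\mathcal T(\delta_1,f)=0$. For the Bernoulli design, (b) gives $\int x^2(1-x)^2\,\nu^\Lambda(\mathrm dx)\le0$, which is (c).

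Assume (c). For almost every $(\sigma,a)$, the conditional law of $X^\Lambda$ is concentrated on $\{0,1\}$. This forces $\sigma=0$. If $a_2\ne0$, then $a_1X_1+a_2X_2$ takes at least three values, and adding an independent variable cannot reduce the size of the support. Hence $a_2=0$, and the two possible values $(1-a_1)/3$ and $(1+2a_1)/3$ both lie in $\{0,1\}$. The first condition gives $a_1\in\{1,-2\}$, and the second excludes $-2$. Thus, $X^\Lambda=X_1$ for every design, which is (a). □

### C.6 Proof of Corollary 2

Under the conditions in (i), $X^\Lambda=(1-\sum_ia_i)\bar x+\sum_ia_iX_i$ lies in the closed convex hull of the support of $\nu$. Conversely, suppose that $\mathcal T_\Lambda$ is nonextrapolating. Then the weights $W_n$ in Appendix C.4 are nonnegative and sum to one. Hence $\sum_{i>m}(W_{ni}^*)^2\le W^*_{n,m+1}\le1/m$. Their subsequential limit, which has law $\Lambda$ by uniqueness, satisfies $a_i\ge0$, $\sum_ia_i\le1$, and $\sigma^2\le\rho^2-\sum_{i\le m}a_i^2\le1/m$ for every $m$. This proves (i).

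At a nonsingular Gaussian design, integration by parts gives $\mathcal T_{\rm mean}=\mathcal T_{\rm eff}$. By the uniqueness in Proposition 2, agreement with $\mathcal T_\Lambda$ is equivalent to $\nu^\Lambda=\nu$. Here $\nu^\Lambda$ is the law of $\bar x+\rho\Sigma_X^{1/2}G$. Equality holds if $\rho=1$. Conversely, equality of second and fourth moments gives $\mathbb E\rho^2=\mathbb E\rho^4=1$, so $\rho=1$ almost surely. □

### C.7 Proof of Theorem 2

Let $g(z)=\bar x+\Sigma_X^{1/2}z$. The map $P\mapsto P\circ g$ is a bijection of $\mathcal B$. By Assumption 2, we may therefore assume that $\bar x=0$ and $\Sigma_X=I_p$. Write $v=v(\Lambda,\nu)$.

**Upper bound.** Suppose that $v<\infty$. The Riesz theorem gives a probability measure $Q$ and a Borel unit vector field $u$ such that

$$
\int\operatorname{div}F\,\mathrm d\nu^\Lambda=v\int F^\top u\,\mathrm dQ
$$

for all smooth, compactly supported $F$. Take $F=\chi_Rfe_j$, where $f$ is a coordinate of $\mu_P$, and let $R\to\infty$. Because $f$ is bounded and $\nabla f$ is $\nu^\Lambda$-integrable, we obtain $\mathcal T_\Lambda(\nu,P)=v\int\mu_Pu^\top\mathrm dQ$. Draw $x_1,\ldots,x_M$ independently from $Q$, and put

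$$
\widehat\beta=\frac vM\sum_{m=1}^MY_mu(x_m)^\top .
$$

This estimator is unbiased, and $\|Y_mu(x_m)^\top\|_F^2\le q$. Its risk is at most $v^2/M$.

**Lower bound.** Fix $F\in\mathcal F$ and $\eta\in(0,1)$, and put $\delta=\eta/\sqrt p$. For $\theta\in[-\delta,\delta]^p$, let $P_\theta$ set all pixels equal to one random sign with mean $\theta^\top F(x)$. Then $|\theta^\top F|\le\eta$ and $P_\theta\in\mathcal B$. Every row of $\mathcal T_\Lambda(\nu,P_\theta)$ equals $(D\theta)^\top$, where $D_{jk}=\int\partial_jF_k\,\mathrm d\nu^\Lambda$. Thus, $\operatorname{tr}D=\int\operatorname{div}F\,\mathrm d\nu^\Lambda$.

Consider an estimator with finite worst-case risk, and let $\widehat b^\top$ be the average of its rows. By convexity, its loss at $P_\theta$ is at least $|\widehat b-D\theta|^2$. Give $\theta$ the prior density $w(\theta)=\prod_j\delta^{-1}\cos^2\{\pi\theta_j/(2\delta)\}$, for which $\int|\nabla w|^2/w=\pi^2p^2/\eta^2$.

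Given the estimator's auxiliary randomness, each $x_m$ is a function of the earlier observed signs $\epsilon_1,\ldots,\epsilon_{m-1}$. The joint density of $\theta$ and the signs is $w(\theta)\prod_m\{1+\epsilon_m\theta^\top F(x_m)\}/2$. Its logarithmic gradient in $\theta$ is

$$
S=\{\nabla\log w(\theta)\}^\top+\sum_{m=1}^M\frac{\epsilon_mF(x_m)}{1+\epsilon_m\theta^\top F(x_m)}.
$$

Given $\theta$ and the past, the $m$th summand has mean zero and second moment $|F(x_m)|^2/[1-\{\theta^\top F(x_m)\}^2]$. Hence

$$
\mathbb E|S|^2\le\frac{\pi^2p^2}{\eta^2}+\frac M{1-\eta^2}.
$$

The choice $\eta^2=\pi p/(\sqrt M+\pi p)$ makes the right side equal to $(\sqrt M+\pi p)^2$. Because $w$ vanishes on the boundary of the cube, integration by parts in $\theta$ gives $\mathbb E\{(\widehat b-D\theta)^\top S\}=\operatorname{tr}D$. By Cauchy–Schwarz,

$$
\mathbb E|\widehat b-D\theta|^2\ge\frac{(\operatorname{tr}D)^2}{(\sqrt M+\pi p)^2}.
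$$

Taking the supremum over $F$ proves (4), including the case $v=\infty$.

**Worst-case design.** For $t>0$, $y\in\mathbb R^p$, and $F\in\mathcal F$, Gaussian integration by parts gives

$$
\mathbb E\operatorname{div}F(y+tG)=t^{-1}\mathbb E\{G^\top F(y+tG)\}\le c_p/t. \tag{11}
$$

Conditioning on everything except $G$ in (3) gives $v\le c_p\mathbb E\sigma^{-1}$.

For the reverse inequality, let $\nu_\varepsilon$ have independent standardized Bernoulli$(\varepsilon)$ coordinates. As $\varepsilon\to0$, each $X_i$ tends to zero in probability. Given $a$, the tail $\sum_{i>m}a_iX_i$ has second moment $p\sum_{i>m}a_i^2$ for every $\varepsilon$. Hence $\sum_ia_iX_i\to0$ in probability, and

$$
\sup_\nu v(\Lambda,\nu)\ge\mathbb E\operatorname{div}F(\sigma G)\qquad\text{for every }F\in\mathcal F.
$$

Take $F_k(x)=\chi_k(x)\,x/(|x|^2+k^{-2})^{1/2}$. For $t>0$, the identity in (11) shows that $\mathbb E\operatorname{div}F_k(tG)$ is nonnegative and tends to $c_p/t$. For $t=0$, it equals $pk$ and tends to infinity. Fatou's lemma gives $\sup_\nu v(\Lambda,\nu)\ge c_p\mathbb E\sigma^{-1}$, which proves (5). □

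### C.8 Proof of Corollary 3

The first assertion follows from (4) and (5). The second holds because a nonextrapolating functional has $\sigma=0$ by Corollary 2(i). For the third, Corollary 2(ii) gives $\sigma\le\rho=1$. Hence $\mathbb E\sigma^{-1}\ge1$, with equality if and only if $\sigma=1$ and $a=0$ almost surely. □

### C.9 Proof of Proposition 3

We again assume that $\bar x=0$ and $\Sigma_X=I_p$.

In case (i), with positive probability $\sigma=0$ and every $X_i$ with a nonzero weight equals zero. Thus, $\nu^\Lambda(\{0\})>0$. Choose $F\in\mathcal F$ with $\operatorname{div}F(0)>0$, and put $F^{(k)}(x)=F(kx)$. Dominated convergence gives

$$
k^{-1}\int\operatorname{div}F^{(k)}\,\mathrm d\nu^\Lambda\to\operatorname{div}F(0)\,\nu^\Lambda(\{0\})>0.
$$

Hence $v=\infty$, and (4) gives $R_M=\infty$.

In case (ii), the weights are positive and sum to one, so Corollary 2(i) applies. Let $\phi$ be the characteristic function of $\nu$. There is $t_0>0$ such that $|\phi(t)|\le\exp(-|t|^2/4)$ for $|t|\le t_0$. For $|t|\ge t_0$, every index $i\ge i_0=\lceil(|t|/t_0)^{1/2}\rceil$ satisfies $a_i|t|\le t_0$. Because $\sum_{i\ge i_0}a_i^2$ is at least a constant multiple of $i_0^{-3}$, there is $c>0$ such that

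$$
\Big|\prod_i\phi(a_it)\Big|\le\exp\Big(-\frac{|t|^2}{4}\sum_{i\ge i_0}a_i^2\Big)\le\exp(-c|t|^{1/2}).
$$

By Fourier inversion, $\nu^\Lambda$ has a smooth density $h$ whose Hessian is bounded in operator norm by some $H<\infty$. Taylor's inequality gives

$$
0\le h\{x-\nabla h(x)^\top/H\}\le h(x)-|\nabla h(x)|^2/(2H).
$$

Therefore, $|\nabla h|\le(2Hh)^{1/2}$. By Cauchy–Schwarz,

$$
v^2=\Big(\int|\nabla h|\Big)^2\le2H\int h(x)(1+|x|)^{p+1}\,\mathrm dx\int(1+|x|)^{-p-1}\,\mathrm dx,
$$

which is finite because $\nu^\Lambda$ has all moments. □
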